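\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[french,english]{babel}
\usepackage{lmodern,mathtools,amssymb,hyperref}
\usepackage[a4paper,margin=2.5cm]{geometry}

\numberwithin{equation}{section}

\title[A logarithmic Sobolev inequality by conditioning]%
{On the logarithmic Sobolev inequality\\
of Bonnefont, Chafaï and Herry:\\ a short proof and a sign correction}
\author{Claude}
\date{Autonomous unpublished manuscript}


\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\Ent}{\mathbf{Ent}}
\DeclareMathOperator{\Esp}{\mathbf{E}}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\veps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}
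\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\dH}{\mathbb{H}}\newcommand{\dR}{\mathbb{R}}

\begin{document}

\begin{abstract}
  In this note, we give a short proof of the logarithmic Sobolev inequality of
  Bonnefont, Chafaï and Herry for the elliptic and sub-elliptic heat kernels
  on the Heisenberg group. Their statement needs a sign correction, as we show
  by a counterexample, and we prove the corrected statement, with the same
  optimal constant. The Lévy area is linear in each of the two Brownian paths,
  so that the heat kernel is a mixture of planar Gaussian laws in two ways.
  Adding the two resulting Gaussian inequalities gives the theorem. No Central
  Limit Theorem, semigroup interpolation or Malliavin calculus is needed. The
  argument also covers Carnot groups of step two.

  \textsc{Résumé.}\selectlanguage{french} %
  Nous donnons une preuve courte de l'inégalité de Sobolev logarithmique de
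  Bonnefont, Chafaï et Herry sur le groupe de Heisenberg, après une correction
  de signe dont un contre-exemple montre la nécessité. Le noyau de la chaleur
  s'écrit de deux façons comme un mélange de lois gaussiennes planes, et il
  suffit d'additionner les deux inégalités qui en résultent. L'argument
  s'applique aussi aux groupes de Carnot de pas deux. %
  \selectlanguage{english}
\end{abstract}

\maketitle

{\footnotesize\tableofcontents}

\section{The Heisenberg group and the main result}
\label{se:intro}

In this note, we revisit the main theorem of Michel Bonnefont, Djalil Chafaï
and Ronan Herry in~\cite{BCH}. It bounds entropy under the heat kernel of the
Heisenberg group by an energy which depends on the whole Brownian path. Their
proof passes to the limit along a random walk, and they ask for a direct
argument which avoids the Central Limit Theorem. We deduce their inequality,
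with one sign corrected (Theorem~\ref{th:main}), from the Gaussian inequality
in the plane, used twice. The correction cannot be avoided
(Proposition~\ref{pr:sign}). All references to~\cite{BCH} are to the arXiv
version revised in March 2018.

\subsection*{The model}

\subsubsection*{The group}
We write $\dH$ for $\dR^3$ with the product
\[
(x,y,z)\cdot(x',y',z')=\Bigl(x+x',\,y+y',\,z+z'+\frac{xy'-yx'}{2}\Bigr).
\]
The inverse of $h$ is $-h$, and a basis of left-invariant vector fields is
\[
X:=\partial_x-\frac{y}{2}\partial_z,\quad
Y:=\partial_y+\frac{x}{2}\partial_z,\quad
Z:=\partial_z.
\]

\subsubsection*{The heat process}
Fix $\beta\geq0$ and three independent standard real Brownian motions
$\bX,\bY,\bW$, indexed by $[0,1]$ and started at $0$. Set
\[
\bA_t:=\frac12\int_0^t(\bX_s\dd\bY_s-\bY_s\dd\bX_s),\quad
\bZ_t:=\bA_t+\beta\bW_t,\quad
\bH_t:=(\bX_t,\bY_t,\bZ_t).
\]
Thus $\bA$ is the Lévy area, and $\bH$ is the diffusion generated by
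$\frac12(X^2+Y^2+\beta^2Z^2)$. This operator is sub-elliptic for $\beta=0$ and
elliptic otherwise. The heat kernel measure $\gamma$ is the law of $\bH_1$.

\subsubsection*{Entropy and energy}
For a random variable $F\geq0$, let
\[
\Ent(F):=\Esp(F\log F)-\Esp(F)\log\Esp(F),
\]
and let $\Ent(F\mid\xi)$ be the same expression with all expectations
conditioned on $\xi$. We put $\Ent_\gamma(f^2):=\Ent(f^2(\bH_1))$. We denote by
$\cC^1_b$ the class of bounded $\cC^1$ functions with bounded Euclidean
gradient; it contains the Schwartz space. Following~\cite{BCH}, we associate to
$f$ the function of $h=(x,y,z)$ and $h'=(x',y',z')$ given by
\[
g(h,h'):=((X+y'Z)f(h))^2+((Y-x'Z)f(h))^2+\beta^2(Zf(h))^2.
\]

\subsection*{Main results}

\begin{theorem}[Logarithmic Sobolev inequality]\label{th:main}
  For every $\beta\geq0$ and every $f\in\cC^1_b(\dR^3)$,
  \begin{equation}\label{eq:lsi}
    \Ent_\gamma(f^2)\leq2\int_0^1\!\Esp\bigl(g(\bH_1,\bH_t^{-1}\bH_1)\bigr)\dd t.
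  \end{equation}
  Explicitly, with $\bU_t:=\frac12\bY_1-\bY_t$ and $\bV_t:=\bX_t-\frac12\bX_1$,
  and with the derivatives of $f$ evaluated at $\bH_1$,
  \begin{equation}\label{eq:lsi:explicit}
    \Ent_\gamma(f^2)\leq2\int_0^1\!\Esp\Bigl(
    (\partial_xf+\bU_t\partial_zf)^2+(\partial_yf+\bV_t\partial_zf)^2
    +\beta^2(\partial_zf)^2\Bigr)\dd t.
  \end{equation}
\end{theorem}

The two forms agree because the first two coordinates of $\bH_t^{-1}\bH_1$ are
$\bX_1-\bX_t$ and $\bY_1-\bY_t$.

The inequality printed in \cite[Th.~1.1]{BCH}, for Schwartz functions, is
\begin{equation}\label{eq:printed}
  \Ent_\gamma(f^2)\leq2\int_0^1\!\Esp\bigl(g(\bH_1,\bH_t)\bigr)\dd t.
\end{equation}
This is \eqref{eq:lsi:explicit} with $(\bU,\bV)$ replaced by $(-\bU,-\bV)$. The
discrepancy is an exchange of left and right. Indeed, the process
$\bK_t:=\bH_{1-t}^{-1}\bH_1$ is the heat process whose increments are
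multiplied on the left rather than on the right, and $\bK_1=\bH_1$. After the
change of variable $t\mapsto1-t$, Theorem~\ref{th:main} is exactly
\eqref{eq:printed} with $\bK$ in place of $\bH$. For $\bH$ itself, the printed
form does not hold.

\begin{proposition}[The sign matters]\label{pr:sign}
  For every $\beta\geq0$, inequality \eqref{eq:printed} fails for some smooth
  compactly supported function $f$.
\end{proposition}

Theorem~\ref{th:main} should nevertheless be credited to~\cite{BCH}. It is what
the random walk argument gives once a sign slip is repaired (see
Section~\ref{se:sign}), and for $\beta=0$ it is the Heisenberg case of
\cite[Th.~6.1]{BCH}, where the sign is right. Our main contribution is the
proof.

\subsection*{Structure of the paper}

Section~\ref{se:comp} compares the argument with earlier ones.
Section~\ref{se:proof} contains the whole proof of Theorem~\ref{th:main}.
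Proposition~\ref{pr:sign} is proved in Section~\ref{se:sign}, and Carnot groups
of step two are treated in Section~\ref{se:carnot}.

\section{Discussion and comparison with other proofs}
\label{se:comp}

\subsubsection*{Novelty}
The ingredients are classical. The Gaussian inequality and its tensorization go
back to Leonard Gross~\cite{G75}, see also \cite[Ch.~1]{ABC}. Conditioning so
as to make the Lévy area Gaussian is a well known device, used for instance by
Marc Yor~\cite{Yor} in his proof of Lévy's formula. The couplings of
\cite{BGM,ABBF} also freeze part of the noise in order to make the area linear
in the rest. The observation that we have not found in the literature is that
two such conditionings, one for each horizontal coordinate, produce exactly the
terms of~\eqref{eq:lsi:explicit}.

\subsubsection*{Horizontal optimality}
When $f$ does not depend on $z$, inequality \eqref{eq:lsi:explicit} is the
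sharp Gaussian inequality on $\dR^2$. Hence the constant $2$ is optimal, as
observed in~\cite{BCH}. This planar case is the only functional inequality that
we quote without proof.

\subsubsection*{Comparison with the random walk proof}
The proof in~\cite{BCH}, modelled on~\cite{G75,G92}, applies the Gaussian
inequality in dimension $3n$ to a product of $n$ increments. One must then
differentiate this product, invoke a Central Limit Theorem on the group, and
pass to the limit in an energy which involves a five dimensional triangular
array and unbounded weights. We tensorize over two factors only, and work
directly with $\bH_1$. The integral in $t$ appears as the covariance of a
Wiener integral.

\subsubsection*{Comparison with path space proofs}
Another route to \eqref{eq:lsi:explicit} is to apply the inequality of Gross on
Wiener space to $f(\bH_1)$, after checking that the area is Malliavin
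differentiable and computing its derivative. The short proof of that infinite
dimensional inequality by Capitaine, Hsu and Ledoux~\cite{CHL} combines the
Clark\,--\,Ocone formula with Itô's formula for the entropy of a martingale.
Methods of this kind were developed for degenerate diffusions by
Baudoin~\cite{B}, Baudoin and Feng~\cite{BF}, Cheng, Grong and
Thalmaier~\cite{CGT}, and Üstünel~\cite{U}. In particular,
\cite[Lem.~4.2]{BF} is a close relative of~\eqref{eq:lsi}. The proof below
needs no derivative on path space, no martingale representation, and no
commutation of a gradient with the semigroup. The only function that it
differentiates is $f$.

\subsubsection*{Extensions and limitations}
What we use is that the endpoint is an affine function of each driving Brownian
motion when the others are fixed. This is true in step two
(Theorem~\ref{th:carnot}). It fails in general in higher step and on curved
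spaces, so path space methods have a wider range. Our argument does not give
the inequality of Hong-Quan Li~\cite{Li}, whose energy involves only $Xf$ and
$Yf$.

\section{Proof of Theorem~\ref{th:main}}
\label{se:proof}

We recall two classical facts.

\subsubsection*{The Gaussian inequality}
If $G$ is a Gaussian vector in $\dR^k$ with covariance matrix $\Sigma$,
possibly singular, then for all $f\in\cC^1_b(\dR^k)$,
\begin{equation}\label{eq:gauss}
  \Ent(f^2(G))\leq2\Esp\langle\Sigma\nabla f(G),\nabla f(G)\rangle.
\end{equation}
This is the inequality of Gross~\cite{G75} for the standard Gaussian law in
dimension $\operatorname{rank}\Sigma$, after an affine change of variables. In
this section the rank is at most two.

\subsubsection*{Subadditivity of entropy}
If $\xi$ and $\eta$ are independent and $F\geq0$ is bounded, then
\begin{equation}\label{eq:sub}
  \Ent(F)\leq\Esp\Ent(F\mid\xi)+\Esp\Ent(F\mid\eta).
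\end{equation}
To check this, we may assume $\inf F>0$, by adding to $F$ a constant which then
tends to $0$. Put $F':=\Esp(F\mid\xi)\Esp(F\mid\eta)/\Esp(F)$. The right hand
side minus the left hand side equals $\Esp(F\log(F/F'))\geq\Esp(F-F')$, and
$\Esp(F')=\Esp(F)$ by independence.

\begin{proof}[Proof of Theorem~\ref{th:main}]
  Since $\bX_1\bY_1=\int_0^1\bX_t\dd\bY_t+\int_0^1\bY_t\dd\bX_t$, the area can
  be written in two ways:
  \[
  \bA_1=\int_0^1\!\bU_t\dd\bX_t=\int_0^1\!\bV_t\dd\bY_t.
  \]
  Here the integrals are limits in probability of left Riemann sums. Each
  integrand is continuous and independent of its integrator, so that,
  conditionally on the integrand, each integral is a Wiener integral of a
  deterministic function. Now
  \begin{align}
    \bH_1&=(0,\bY_1,\beta\bW_1)+\int_0^1(1,0,\bU_t)\dd\bX_t,\label{eq:first}\\
    \bH_1&=(\bX_1,0,0)+\int_0^1(0,1,\bV_t)\dd\bY_t+(0,0,\beta)\bW_1.\label{eq:second}
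  \end{align}
  Let $F:=f^2(\bH_1)$. By \eqref{eq:first}, given the paths $(\bY,\bW)$, the
  vector $\bH_1$ is Gaussian, with
  $\langle\Sigma v,v\rangle=\int_0^1(v_1+\bU_tv_3)^2\dd t$. Hence
  \eqref{eq:gauss} gives
  \[
  \Esp\Ent(F\mid\bY,\bW)
  \leq2\Esp\int_0^1(\partial_xf+\bU_t\partial_zf)^2\dd t.
  \]
  By \eqref{eq:second}, given the path $\bX$, the vector $\bH_1$ is Gaussian,
  with
  $\langle\Sigma v,v\rangle=\int_0^1(v_2+\bV_tv_3)^2\dd t+\beta^2v_3^2$. Hence
  \eqref{eq:gauss} gives
  \[
  \Esp\Ent(F\mid\bX)
  \leq2\Esp\int_0^1\Bigl((\partial_yf+\bV_t\partial_zf)^2
  +\beta^2(\partial_zf)^2\Bigr)\dd t.
  \]
  Adding these two bounds and using \eqref{eq:sub} with $\xi=(\bY,\bW)$ and
  $\eta=\bX$ yields \eqref{eq:lsi:explicit}.
\end{proof}

\section{Proof of Proposition~\ref{pr:sign}}
\label{se:sign}

The idea is to linearize \eqref{eq:printed} into a Poincaré inequality, for
which the coordinate $x$ is an equality case, and to perturb this function.

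\begin{proof}[Proof of Proposition~\ref{pr:sign}]
  The right hand side of \eqref{eq:printed} is $2Q(f)$, where
  \[
  Q(f):=\int_0^1\!\Esp\Bigl((\partial_xf-\bU_t\partial_zf)^2
  +(\partial_yf-\bV_t\partial_zf)^2+\beta^2(\partial_zf)^2\Bigr)\dd t.
  \]
  Suppose that \eqref{eq:printed} holds for all smooth compactly supported
  functions.

  \emph{Linearization.} The inequality then holds for every polynomial $f$.
  Indeed, apply it to $\chi(\cdot/R)f$, where $\chi$ is a smooth cutoff equal
  to $1$ near the origin, and let $R\to\infty$. Dominated convergence applies
  since $\bH_1$, $\sup_t|\bU_t|$ and $\sup_t|\bV_t|$ have moments of all
  orders. Let $\varphi$ be a polynomial with $\Esp\varphi(\bH_1)=0$. The bound
  \[
  \bigl|(1+u)^2\log\bigl((1+u)^2\bigr)-2u-3u^2\bigr|\leq C|u|^3,\quad u\in\dR,
  \]
  gives
  $\Ent_\gamma((1+\delta\varphi)^2)=2\delta^2\Esp\varphi^2(\bH_1)+O(\delta^3)$
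  as $\delta\downarrow0$. Since $Q(1+\delta\varphi)=\delta^2Q(\varphi)$, we get
  \begin{equation}\label{eq:poincare}
    \Esp\varphi^2(\bH_1)\leq Q(\varphi).
  \end{equation}

  \emph{Two moments.} By \eqref{eq:first}, given $(\bY,\bW)$, the pair
  $(\bX_1,\bZ_1)$ is Gaussian, $\bX_1$ is standard, and the covariance of
  $\bX_1$ and $\bZ_1$ is
  \[
  M:=\int_0^1\!\bU_t\dd t=\int_0^1\Bigl(t-\frac12\Bigr)\dd\bY_t,
  \quad\text{with}\quad\Esp(M^2)=\frac1{12}.
  \]
  Therefore $\Esp(\bX_1\bZ_1\mid\bY,\bW)=M$ and
  $\Esp(\bX_1^2\bZ_1^2\mid\bY,\bW)=\Esp(\bZ_1^2\mid\bY,\bW)+2M^2$. Writing
  $s:=\Esp(\bZ_1^2)$, we obtain
  \[
  \Esp(M\bX_1\bZ_1)=\frac1{12}
  \quad\text{and}\quad
  \Esp(\bX_1^2\bZ_1^2)=s+\frac16.
  \]

  \emph{The test function.} Take $\varphi:=x(1+\veps z^2)$. It is centered,
  because replacing $(\bX,\bY)$ by $(-\bX,-\bY)$ leaves $\bZ_1$ unchanged. As
  $\veps\to0$,
  \begin{align*}
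    \Esp\varphi^2(\bH_1)&=1+2\veps\Bigl(s+\frac16\Bigr)+O(\veps^2),\\
    Q(\varphi)
    &=\int_0^1\!\Esp\bigl((1+\veps\bZ_1^2-2\veps\bU_t\bX_1\bZ_1)^2\bigr)\dd t
    +O(\veps^2)
    =1+2\veps\Bigl(s-\frac16\Bigr)+O(\veps^2).
  \end{align*}
  This contradicts \eqref{eq:poincare} for small $\veps>0$.
\end{proof}

\subsubsection*{Origin of the sign}
The variable $Y_{n,i}$ of \cite[Sec.~3]{BCH} is the normalized sum of the
increments before step $i$ minus that of the increments after step $i$. As
$i/n\to t$, its limit is thus $2\bY_t-\bY_1$, whereas it is recorded there as
$\bY_1-2\bY_t$. The same happens for $X_{n,i}$. With these two limits
corrected, the energy obtained there is the one in \eqref{eq:lsi:explicit}.

\section{Extension to Carnot groups of step two}
\label{se:carnot}

Let $(b^{(l)}_{p,q})$, $1\leq l\leq m$, be skew-symmetric $d\times d$ matrices,
and let $\bX$ now be a standard Brownian motion in $\dR^d$. With the
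normalization of \cite[Th.~6.1]{BCH}, set
\[
\bA^{(p,q)}:=\int_0^1\bigl(\bX^{(p)}_t\dd\bX^{(q)}_t-\bX^{(q)}_t\dd\bX^{(p)}_t\bigr),
\quad
\bZ^{(l)}_1:=\sum_{p<q}b^{(l)}_{p,q}\bA^{(p,q)},
\]
and let $\gamma$ be the law of $(\bX_1,\bZ_1)$ on $\dR^{d+m}$. In exponential
coordinates, the sub-elliptic heat kernel measure of any Carnot group of step
two has this form. We recover \cite[Th.~6.1]{BCH}, for which no change of sign
is needed.

\begin{theorem}[Logarithmic Sobolev inequality in step two]\label{th:carnot}
  For every $f\in\cC^1_b(\dR^{d+m})$, with the derivatives evaluated at
  $(\bX_1,\bZ_1)$,
  \[
  \Ent_\gamma(f^2)\leq2\sum_{p=1}^d\int_0^1\!\Esp\biggl[\Bigl(\partial_pf
  +\sum_{l=1}^m\sum_{q=1}^db^{(l)}_{p,q}\bigl(\bX^{(q)}_1-2\bX^{(q)}_t\bigr)
  \partial_{d+l}f\Bigr)^2\biggr]\dd t.
  \]
\end{theorem}

\begin{proof}
  Let $F:=f^2(\bX_1,\bZ_1)$ and $\xi_p:=(\bX^{(q)})_{q\neq p}$. Apply
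  \eqref{eq:sub} to $\xi_1$ and $\bX^{(1)}$, and repeat the operation
  conditionally on $\bX^{(1)}$ with the remaining coordinates. By induction,
  \[
  \Ent(F)\leq\sum_{p=1}^d\Esp\Ent(F\mid\xi_p).
  \]
  Fix $p$. By skew-symmetry and integration by parts, the terms of
  $\bZ^{(l)}_1$ which involve $\bX^{(p)}$ add up to
  \[
  \sum_{q\neq p}b^{(l)}_{p,q}\bA^{(p,q)}=\int_0^1u^{(l)}_t\dd\bX^{(p)}_t,
  \quad\text{where}\quad
  u^{(l)}_t:=\sum_{q=1}^db^{(l)}_{p,q}\bigl(\bX^{(q)}_1-2\bX^{(q)}_t\bigr).
  \]
  As $b^{(l)}_{p,p}=0$, the process $u^{(l)}$ is a function of $\xi_p$. Given
  $\xi_p$, the vector $(\bX_1,\bZ_1)$ is therefore Gaussian, with
  $\langle\Sigma v,v\rangle=\int_0^1(v_p+\sum_lu^{(l)}_tv_{d+l})^2\dd t$. It
  remains to apply \eqref{eq:gauss} and to sum over $p$.
\end{proof}

\end{document}
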